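# Delay-coordinate maps and hidden Koopman eigenfunctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Markov operators built from Gaussian kernels on $Q$ delay coordinates converge, as $Q\to\infty$ at fixed bandwidth, to an operator that commutes with the Koopman operator. This limit annihilates every Koopman eigenfunction whose frequency is not generated by the spectral lines of the observable. It can have rank one even when the observable is an embedding and the point spectrum is infinite. We determine what becomes of the lost eigenfunctions at large finite $Q$, assuming that the cumulants of the observable, conditioned on the Kronecker factor, are summable. We find the strong resolvent limit of the kernel operator at every scale $Q^{-m}$. Each Koopman eigenfunction of the observed factor concentrates on eigenvalues asymptotic to $cQ^{-\ell}$, where $\ell$ is a word length on the group of eigenfrequencies and $c$ is explicit. For an observable with no spectral lines, the eigenfunctions detected by its quadratic monomials undergo a sharp transition. Below an explicit bandwidth they are recovered by the leading eigenfunctions of the kernel operator, and above it they are asymptotically orthogonal to them.

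## 1. Introduction

A periodic process can influence a time series without producing a line in its power spectrum. Climate records are a familiar case. They are usually analyzed after the mean seasonal cycle has been subtracted, yet the variance of the remaining anomalies may still depend on the season. Symmetry and parametric forcing can have the same effect. The Koopman operator then has an eigenfunction that is orthogonal to the observable, although it can be reconstructed from the observed orbit.

Kernel methods on delay-coordinate mapped data [4, 13] are widely used to extract periodic components. Das and Giannakis [7] explained their success. They proved that the Markov operators $P_Q$ associated with $Q$ delays converge in norm to a compact operator $P$ commuting with the Koopman operator. The limit depends only on the quasiperiodic component of the observable. If that component is constant, $P$ is the projection onto the constants, and [7] accordingly imposes an observability condition. Giannakis [12] later showed that sufficiently isolated eigenvalue pairs at finite $Q$ yield approximate Koopman eigenfunctions, even for mixing systems. Neither work describes the Koopman eigenfunctions in $\ker P$.

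Convergence to a trivial operator does not, however, make the eigenfunctions of $P_Q$ trivial. We therefore ask: *where in the spectrum of $P_Q$ are the Koopman eigenfunctions that $P$ annihilates, and can they be recovered from it?*

Several ingredients of the answer have precedents. Frequencies absent from second-order averages can be found in higher moments. This is the basis of cyclic cumulant analysis [10] and of the comparison between diffraction and dynamical spectra in [1]. Kernel operators in high dimension, or with wide kernels, tend to order functions by polynomial degree [2, 9, 11]. Yan and Zhang [15] related the order of the first moment in which two distributions differ to the power of the dimension at which a kernel statistic detects the difference. Closest to our bandwidth transition is the work of Couillet and Benaych-Georges [6]. For finite Gaussian mixtures, they showed that differences between class covariances can produce isolated eigenvalues of a kernel matrix, through the second derivative of the shape function.

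Our main contribution is a description of $P_Q$ at all scales $Q^{-m}$, under a summability condition on conditional cumulants. The operator $P$ is the first member of a sequence of explicit limit operators $B_0,B_1,\ldots$, which act on orthogonal subspaces and together exhaust the observed part of $L^2$. Every observed Koopman eigenfunction is an eigenfunction of exactly one $B_m$ at a positive eigenvalue. Its scale is given by a word length, and this is generally smaller than the degree of any polynomial needed to detect it. When the observable has no spectral lines, we also prove that the hidden eigenfunctions of least length are recovered by actual eigenfunctions of the kernel operator at small bandwidth. This last result requires a nondegeneracy condition if the least length exceeds one.

## 2. Assumptions and statement of main results

**Assumption 1.** $T$ is an invertible, ergodic, measure-preserving map of a standard probability space $(X,\mu)$. The observable $F:X\to\mathbb R^d$ is bounded, measurable and nonconstant, with mean zero. The bandwidth $\epsilon>0$ is fixed, and $t=2/\epsilon$.

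This includes the sampled flows $T=\Phi^{\Delta t}$ of [7]. Subtracting the mean of $F$ does not change the kernels below. We write $\langle f,g\rangle=\int\bar fg\,d\mu$, and $g\otimes g$ for the operator $f\mapsto\langle g,f\rangle g$.

**Koopman eigenfunctions.** Let $Uf=f\circ T$. We recall some standard facts [8]. The eigenfrequencies of $U$ form a countable subgroup $\Lambda$ of $\mathbb R/2\pi\mathbb Z$. The eigenspaces are one-dimensional, and eigenfunctions can be chosen with
$$Uz_\omega=e^{i\omega}z_\omega,\qquad |z_\omega|=1,\qquad z_\omega z_\nu=z_{\omega+\nu}.$$
Their closed span $\mathcal D$ is the $L^2$ space of the Kronecker factor. The orthogonal projection $E$ onto $\mathcal D$ is a conditional expectation commuting with $U$. The functions $z_\omega(x)\overline{z_\omega(y)}$ form an orthonormal basis of the $T\times T$-invariant functions.

**Kernel integral operators.** Let $Y_Q(x)=(F(T^qx))_{0\le q<Q}\in\mathbb R^{dQ}$. As in [7], put
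$$k_Q(x,y)=\exp\Big(-\frac{|Y_Q(x)-Y_Q(y)|^2}{\epsilon Q}\Big),\qquad \rho_Q=\int k_Q(\cdot,y)\,d\mu(y),\qquad \sigma_Q=\int\frac{k_Q(\cdot,y)}{\rho_Q(y)}\,d\mu(y).$$
The Markov operator $P_Q$ has kernel $k_Q(x,y)/(\sigma_Q(x)\rho_Q(y))$. Multiplication by $(\sigma_Q/\rho_Q)^{1/2}$ conjugates it to the positive semidefinite compact operator $\hat P_Q$ with kernel
$$\hat p_Q(x,y)=\frac{k_Q(x,y)}{\sqrt{\sigma_Q(x)\rho_Q(x)\sigma_Q(y)\rho_Q(y)}}.$$
We work with $\hat P_Q$, which is the operator diagonalized numerically in [7]. Its eigenvalues are $1=\lambda_{0,Q}\ge\lambda_{1,Q}\ge\cdots$, with orthonormal eigenfunctions $\phi_{j,Q}$.

**Conditional cumulants.** Let $\mathbb I=\mathbb Z\times\{1,\ldots,d\}$, and set $F_a=F_i\circ T^q$ for $a=(q,i)$. We call $q$ the time of $a$. Let $\mathbb I_+$ and $\mathbb I_Q$ consist of the indices with times $q\ge0$ and $0\le q<Q$, respectively.

For $\mathbf a\in\mathbb I^k$, write $F_{\mathbf a}=F_{a_1}\cdots F_{a_k}$, and let $\mathbf a+q$ be the tuple with all times shifted by $q$. Every tuple is uniquely $\mathbf b+q$ with $\mathbf b\in\mathbb A_k$, the set of tuples whose first time is $0$.

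Take formal variables $\xi_a$, with $\xi_{\mathbf a}=\xi_{a_1}\cdots\xi_{a_k}$ and $\xi\cdot F=\sum_a\xi_aF_a$. The conditional cumulants $\kappa(\mathbf a)$ and Wick products ${:}F_{\mathbf a}{:}$ are the symmetric coefficients in
$$\mathcal K(\xi)=\log Ee^{\xi\cdot F}=\sum_{k\ge1}\frac1{k!}\sum_{\mathbf a\in\mathbb I^k}\kappa(\mathbf a)\xi_{\mathbf a},\qquad e^{\xi\cdot F-\mathcal K(\xi)}=\sum_{j\ge0}\frac1{j!}\sum_{\mathbf a\in\mathbb I^j}{:}F_{\mathbf a}{:}\,\xi_{\mathbf a}.\tag{1}$$
Each $\kappa(\mathbf a)$ is a bounded real function in $\mathcal D$, and $\kappa(\mathbf a+q)=U^q\kappa(\mathbf a)$.

**Assumption 2.** For every $k$, $\ \sum_{\mathbf a\in\mathbb A_k}\|\kappa(\mathbf a)\|_\infty<\infty$.

This is Brillinger's classical mixing condition [5], taken relative to the Kronecker factor. It holds for Hölder observables on products of ergodic rotations with mixing Anosov diffeomorphisms carrying Gibbs measures (Section 3). No continuity of eigenfunctions is required.

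**The length of a frequency.** Let $\operatorname{ord}\omega$ be the least $k\ge1$ such that $\langle z_\omega,F_{\mathbf a}\rangle\ne0$ for some $\mathbf a\in\mathbb I^k$, or $\infty$ if there is none. Define
$$\ell(\omega)=\min\Big\{\sum_{j=1}^r(\operatorname{ord}\omega_j-1):\ r\ge0,\ \omega_1+\cdots+\omega_r=\omega\Big\}.$$
This length is symmetric and subadditive, and $\ell(0)=0$. It vanishes exactly on the group generated by the spectral lines of $F$. We call $z_\omega$ *hidden* if $0<\ell(\omega)<\infty$. For $k=\ell(\omega)+1<\infty$, put
$$s(\omega)=\sum_{\mathbf a\in\mathbb A_k}|\langle z_\omega,F_{\mathbf a}\rangle|^2,\qquad b(\omega)=\frac{t^k}{k!}\,s(\omega).\tag{2}$$

**Words.** We use an alphabet with two kinds of letters $\chi$, each with a weight $|\chi|$ and a function $g_\chi$.

- A *local letter* is an index $a\in\mathbb I_+$, with $|a|=1$ and $g_a=\sqrt t\,F_a$.
- A *spectral letter* is a frequency $\omega$ of finite length with $b(\omega)>0$. It has $|\omega|=\ell(\omega)$ and $g_\omega=\sqrt{b(\omega)}\,z_\omega$.

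A *word* is a finitely supported family $n=(n_\chi)$ of nonnegative integers. Set
$$|n|=\sum_\chi n_\chi|\chi|,\qquad g_n=\prod_\chi\frac{g_\chi^{\,n_\chi}}{\sqrt{n_\chi!}}.$$
Let $H_m$ be the closed span of the $g_n$ with $|n|\le m$, and let $H_{-1}=\{0\}$. Write $\Pi_m$ for the orthogonal projection onto $H_m$, and $\Pi_m^\perp=I-\Pi_m$. For $\ell(\omega)<\infty$, define
$$\gamma_\omega=\sum_n\prod_\nu\frac{b(\nu)^{n_\nu}}{n_\nu!},\tag{3}$$
where $n$ runs over the words with only spectral letters such that $|n|=\ell(\omega)$ and $\sum_\nu n_\nu\nu=\omega$. Lemma 6 shows that $0<\gamma_\omega<\infty$. The empty word gives $\gamma_0\ge1$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $m\ge0$. The series*
$$B_m=\frac1{\gamma_0}\sum_{|n|=m}(\Pi_{m-1}^\perp g_n)\otimes(\Pi_{m-1}^\perp g_n)$$
*converges strongly to a bounded positive semidefinite operator. This operator is injective on $H_m\ominus H_{m-1}$ and vanishes on the orthogonal complement of that space. Moreover:*

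*(i) As $Q\to\infty$,*
$$(I+Q^m\hat P_Q)^{-1}\longrightarrow(I+B_m)^{-1}-\Pi_{m-1}\qquad\text{strongly}.$$

*(ii) If $\ell(\omega)=m$, then $z_\omega\in H_m\ominus H_{m-1}$ and $B_mz_\omega=(\gamma_\omega/\gamma_0)z_\omega$.*

Informally, $Q^m\hat P_Q$ tends to $+\infty$ on $H_{m-1}$, to $B_m$ on the next layer, and to $0$ beyond it. The operator $B_0$ is the operator $P$ of [7]. All other layers lie in $\ker P$.

**Corollary 2 (spectral localization).** *Under Assumptions 1 and 2, the following hold.*

*(i) If $\ell(\omega)<\infty$, put $\lambda_Q(\omega)=(\gamma_\omega/\gamma_0)Q^{-\ell(\omega)}$. Then for every $\delta>0$,*
$$\mathbf 1_{[(1-\delta)\lambda_Q(\omega),\,(1+\delta)\lambda_Q(\omega)]}(\hat P_Q)\,z_\omega\longrightarrow z_\omega\quad\text{in }L^2.$$

*(ii) If $Q^m\tau_Q\to0$ and $Q^{m+1}\tau_Q\to\infty$, then $\mathbf 1_{[\tau_Q,\infty)}(\hat P_Q)\to\Pi_m$ strongly.*

*(iii) The closure $H_\infty$ of $\bigcup_mH_m$ is the $L^2$ space of the $\sigma$-algebra generated by $F\circ T^q$, $q\ge0$. Every $\hat P_Q$ vanishes on $H_\infty^\perp$. An eigenfunction $z_\omega$ lies in $H_\infty$ if $\ell(\omega)<\infty$, and in $H_\infty^\perp$ otherwise.*

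In particular, if the delayed observations generate the $\sigma$-algebra of $X$, part (i) applies to every Koopman eigenfunction.

**Convergence of eigenfunctions.** Corollary 2 allows $z_\omega$ to spread over many eigenfunctions with nearly equal eigenvalues. We next give conditions under which this does not happen. Fix $m\ge1$. Let $V_Q$ be the space of polynomials of degree less than $m$ in $Y_Q$, with dimension $D_Q$ and orthogonal projection $\Gamma_Q$.

**Assumption 3.** (i) $\ell(\omega)\ge m$ for every $\omega\ne0$.

(ii) There is a constant $C$, independent of $Q$, such that every $g\in V_Q$ can be written as $g=\sum_{j<m}\sum_{\mathbf a\in\mathbb I_Q^j}v_{\mathbf a}\,{:}F_{\mathbf a}{:}$ with $\sum|v_{\mathbf a}|^2\le C\|g\|^2$.

For $m=1$, the assumption says just that $EF=0$. For $m=2$, part (ii) follows from part (i) if the spectral density matrix of $F$ is uniformly positive definite. Define
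$$C_Q=\frac1{m!}\sum_{\mathbf a\in\mathbb I_Q^m}(\Gamma_Q^\perp F_{\mathbf a})\otimes(\Gamma_Q^\perp F_{\mathbf a}),\qquad G=\sum_{\ell(\omega)=m}b(\omega)\,z_\omega\otimes z_\omega,\qquad\vartheta=\limsup_{Q\to\infty}\|C_Q\|.$$
Neither $C_Q$ nor $\vartheta$ depends on $\epsilon$. List the frequencies of length $m$ so that $s(\omega_1)\ge s(\omega_2)\ge\cdots$. If the list is finite, set $s(\omega_j)=b(\omega_j)=0$ beyond its end.

**Theorem 3.** *Under Assumptions 1–3, $\vartheta<\infty$, the operators $C_Q$ and $G$ have orthogonal ranges, and*
$$\big\|(I+Q^m\hat P_Q)^{-1}-\big[(I+t^mC_Q+G)^{-1}-\Gamma_Q\big]\big\|\longrightarrow0.\tag{4}$$
*Consequently:*

*(i) $Q^m\lambda_{D_Q-1,Q}\to\infty$. For $j\ge1$, the number $Q^m\lambda_{D_Q-1+j,Q}$ differs by $o(1)$ from the $j$-th largest eigenvalue of $t^mC_Q+G$.*

*(ii) Suppose that $s(\omega_r)>s(\omega_{r+1})$ and*
$$\epsilon\,\vartheta<\frac{2\,s(\omega_r)}{(m+1)!}.$$
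*Then $Q^m\lambda_{D_Q-1+j,Q}\to b(\omega_j)$ for $1\le j\le r$. The projection onto the span of the corresponding $r$ eigenfunctions converges in norm to the projection onto $\operatorname{span}\{z_{\omega_1},\ldots,z_{\omega_r}\}$.*

In case (ii), the compression of $U$ to these $r$ eigenfunctions therefore has eigenvalues converging to $e^{i\omega_1},\ldots,e^{i\omega_r}$. For $m=1$ they are the leading nontrivial eigenfunctions, and the threshold is sharp.

**Corollary 4 (bandwidth transition).** *Let Assumptions 1 and 2 hold, with $EF=0$, and take $m=1$. Then $\vartheta=\max_\zeta\|S(\zeta)\|>0$, where $S(\zeta)=\sum_qe^{-iq\zeta}\int F\,(F\circ T^q)^\top d\mu$. Put $\epsilon_j=s(\omega_j)/\vartheta$. For every fixed $j\ge1$,*
$$Q\lambda_{j,Q}\longrightarrow\max\Big\{\frac{2\vartheta}{\epsilon},\ \frac{2s(\omega_j)}{\epsilon^2}\Big\}.$$

*(i) If exactly $r$ of the $\epsilon_j$ exceed $\epsilon$, the projection onto $\operatorname{span}\{\phi_{1,Q},\ldots,\phi_{r,Q}\}$ converges in norm to the projection onto $\operatorname{span}\{z_{\omega_1},\ldots,z_{\omega_r}\}$.*

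*(ii) If $\omega_i$ has length one and $\epsilon>\epsilon_i$, then $\langle z_{\omega_i},\phi_{j,Q}\rangle\to0$ for every fixed $j\ge1$.*

**Outline of the paper.** Section 3 collects properties of conditional cumulants. In Section 4 we factor $\hat P_Q$ through a Fock space and expand the factor in powers of $Q^{-1/2}$. The main results are proved in Section 5, and Section 6 contains two examples and a discussion. Assumption 1 is in force throughout, and Assumption 2 from Lemma 6 onward. Constants $C$ and $c$ are positive and independent of $Q$.

## 3. Conditional cumulants and Wick products

We begin with a way to verify Assumption 2.

**Lemma 5.** *Suppose that for each $k$ there is a sequence $\delta_k(p)$, decaying faster than every power of $p$, such that*
$$\|E(F_{\mathbf a}F_{\mathbf a'})-EF_{\mathbf a}\,EF_{\mathbf a'}\|_\infty\le\delta_k(p)$$
*whenever the total degree is at most $k$ and all times of $\mathbf a'$ exceed those of $\mathbf a$ by at least $p$. Then Assumption 2 holds.*

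*Proof.* Split a $k$-tuple at the largest gap $p\ge1$ between its consecutive times. Its cumulant is a fixed polynomial in bounded conditional moments, and this polynomial vanishes when all moments factor across the split. The cumulant is therefore $O(\delta_k(p))$. There are $O((p+1)^{k-1})$ tuples in $\mathbb A_k$ with largest gap $p$. ∎

Consider the product of an ergodic rotation with a mixing Anosov diffeomorphism carrying a Gibbs measure for a Hölder potential. Here $E$ is integration over the Anosov factor. A Hölder observable is approximated exponentially well by functions of finitely many symbols of a Markov coding, and the symbolic measure is exponentially $\psi$-mixing [3]. Lemma 5 thus applies with exponentially decaying $\delta_k$.

Let $\mathcal D_r$ be the closed span of the $z_\omega$ with $\ell(\omega)\le r$, and let $\mathcal D_{-1}=\{0\}$.

**Lemma 6.** *(i) For $\mathbf a\in\mathbb I^k$ with $k\ge1$, both $EF_{\mathbf a}$ and $\kappa(\mathbf a)$ lie in $\mathcal D_{k-1}$, and their difference lies in $\mathcal D_{k-2}$.*

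*(ii) For every $r$, $\sum_{\ell(\omega)\le r}b(\omega)<\infty$. If $\ell(\omega)<\infty$, then $0<\gamma_\omega<\infty$.*

*(iii) $H_m$ is the closed span of the functions $z_\omega F_{\mathbf a}$ with $\mathbf a\in\mathbb I_+^j$, $j\ge0$, and $\ell(\omega)+j\le m$. It is closed under complex conjugation. If $h\in\mathcal D_r$ is bounded, then $hH_j\subset H_{r+j}$. Also, ${:}F_{\mathbf a}{:}\in H_j$ for $\mathbf a\in\mathbb I_+^j$.*

*Proof.* (i) If $\langle z_\omega,F_{\mathbf a}\rangle\ne0$, then $\ell(\omega)\le k-1$. Hence $EF_{\mathbf a}\in\mathcal D_{k-1}$. By subadditivity of $\ell$, a product of bounded elements of $\mathcal D_r$ and $\mathcal D_{r'}$ lies in $\mathcal D_{r+r'}$. Finally, $\kappa(\mathbf a)-EF_{\mathbf a}$ is a combination of products of at least two conditional moments, of total degree $k$.

(ii) By (i), we may replace $F_{\mathbf a}$ by $\kappa(\mathbf a)$ in (2). Bessel's inequality gives
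$$\sum_{\ell(\omega)=k-1}s(\omega)\le\sum_{\mathbf a\in\mathbb A_k}\|\kappa(\mathbf a)\|^2<\infty.$$
It follows that $\gamma_\omega\le\exp\sum_{\ell(\nu)\le\ell(\omega)}b(\nu)<\infty$. In a decomposition $\omega=\sum\omega_j$ attaining $\ell(\omega)$, minimality forces $\ell(\omega_j)=\operatorname{ord}\omega_j-1$ for every $j$. Thus each $\omega_j$ is a spectral letter, and $\gamma_\omega>0$.

(iii) The same decomposition shows that $z_\omega$ is a multiple of some $g_n$ with $|n|=\ell(\omega)$. Together with subadditivity, this gives the description of $H_m$. Closure under conjugation follows from $\ell(-\omega)=\ell(\omega)$. The inclusion $hH_j\subset H_{r+j}$ follows on the spanning functions by expanding $h$ in the $z_\nu$, and extends by continuity. By (1), ${:}F_{\mathbf a}{:}$ is a combination of monomials of degree $i\le j$ multiplied by cumulants of total order $j-i$. It therefore lies in $H_j$. ∎

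The next estimate rests on the diagram formula for Wick products; see [14].

**Lemma 7.** *For $j\ge0$ and $r\ge1$ there is a constant $C$ such that, for all finitely supported $v$ on $\mathbb I^j$ and all $f\in L^2$, almost everywhere*
$$E\Big|\sum_{\mathbf a}v_{\mathbf a}\,{:}F_{\mathbf a}{:}\Big|^{2r}\le C\|v\|_{\ell^2}^{2r},\qquad\sum_{\mathbf a\in\mathbb I^j}\big|E(f\,{:}F_{\mathbf a}{:})\big|^2\le C\,E|f|^2.\tag{5}$$

*Proof.* The case $j=0$ is immediate. For $j\ge1$, equation (1) gives
$$E\prod_{i=1}^{2r}e^{\xi^i\cdot F-\mathcal K(\xi^i)}=\exp\Big(\mathcal K\Big(\sum_i\xi^i\Big)-\sum_i\mathcal K(\xi^i)\Big).$$
Arrange tuples $\mathbf a^1,\ldots,\mathbf a^{2r}$ as the rows of an array. Comparing coefficients,
$$E\prod_i{:}F_{\mathbf a^i}{:}=\sum_\pi\prod_{B\in\pi}\kappa(\mathbf a_B),$$
where $\pi$ runs over the partitions of the positions in which every block meets at least two rows.

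Fix $\pi$, and write $\mathbf a_B=\mathbf b_B+q_B$ with $\mathbf b_B\in\mathbb A_{|B|}$. For fixed $(\mathbf b_B)$, the factor $|v_{\mathbf a^i}|$ is a function of those $q_B$ for which $B$ meets row $i$. Its $\ell^2$ norm in these variables is at most $\|v\|_{\ell^2}$. Each $q_B$ occurs in at least two factors, and $\sum_q\prod_if_i(q)\le\prod_i\|f_i\|_{\ell^2}$ for any two or more nonnegative sequences. Summing out the variables one at a time yields
$$\sum_{(q_B)}\prod_i|v_{\mathbf a^i}|\le\|v\|_{\ell^2}^{2r}.$$
The remaining sum of $\prod_B\|\kappa(\mathbf b_B)\|_\infty$ is finite by Assumption 2. This proves the first estimate.

Conditional Cauchy–Schwarz now gives $|\sum v_{\mathbf a}E(f\,{:}F_{\mathbf a}{:})|^2\le C\|v\|_{\ell^2}^2E|f|^2$. Taking the supremum over a countable dense set of unit vectors $v$ proves the second. ∎

## 4. Kernel integral operators in Fock space

### 4.1 Factorization and Markov normalization

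Let $\mathcal F_Q$ be the Bargmann–Fock space of power series in $(\xi_a)_{a\in\mathbb I_Q}$. The monomials $\prod\xi_a^{\alpha_a}$ are orthogonal, with squared norm $\prod\alpha_a!$. For an array $v$ on $\mathbb I_Q^j$ we have $\|\sum v_{\mathbf a}\xi_{\mathbf a}\|^2\le j!\|v\|_{\ell^2}^2$, with equality if $v$ is symmetric. Hence homogeneous polynomials $p,p'$ of degrees $j,j'$ satisfy
$$\|pp'\|^2\le\binom{j+j'}{j}\|p\|^2\|p'\|^2.\tag{6}$$
In particular, if $u$ is a linear form, the series $e^up=\sum_iu^ip/i!$ has mutually orthogonal terms, and
$$\|u^ip/i!\|^2\le\binom{i+j}{j}\frac{\|u\|^{2i}}{i!}\|p\|^2.\tag{7}$$
These bounds do not depend on $Q$.

Define
$$e_x=\exp\big(\sqrt{t/Q}\;\xi\cdot Y_Q(x)\big)\in\mathcal F_Q,\qquad\Phi_Qf=\int f(x)\,e_x\,d\mu(x).$$
Then $\langle e_x,e_y\rangle=\exp(tY_Q(x)\cdot Y_Q(y)/Q)$, and
$$(\Phi_Q^*p)(x)=p\big(\sqrt{t/Q}\;Y_Q(x)\big).\tag{8}$$
Identifying a bounded function with its multiplication operator, we obtain
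$$\hat P_Q=w_Q\Phi_Q^*\Phi_Qw_Q,\qquad w_Q=e^{-t|Y_Q|^2/(2Q)}(\sigma_Q\rho_Q)^{-1/2}.\tag{9}$$

**Lemma 8.** *We have $c\le w_Q\le C$, and $w_Q\to\gamma_0^{-1/2}$ in $L^p$ for every $p<\infty$.*

*Proof.* The bounds hold because $F$ is bounded. By the mean ergodic theorem, $|Y_Q|^2/Q\to\|F\|^2$ in $L^2(\mu)$, and
$$\frac tQY_Q(x)\cdot Y_Q(y)\longrightarrow\sum_{\ell(\omega)=0}b(\omega)z_\omega(x)\overline{z_\omega(y)}\quad\text{in }L^2(\mu\times\mu).$$
The exponential of the right-hand side has integral $\gamma_0$ in $y$, by (3). Therefore $\rho_Q\to e^{-t\|F\|^2}\gamma_0$ and $\sigma_Q\to1$ in measure. The claim follows by bounded convergence. ∎

### 4.2 Expansion in the number of delays

Introduce the $\mathcal F_Q$-valued functions of $x$
$$c_k=\frac{(t/Q)^{k/2}}{k!}\sum_{\mathbf a\in\mathbb I_Q^k}\kappa(\mathbf a)\xi_{\mathbf a},\qquad u_j=\frac{(t/Q)^{j/2}}{j!}\sum_{\mathbf a\in\mathbb I_Q^j}{:}F_{\mathbf a}{:}\,\xi_{\mathbf a}.$$
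Assumption 2 and Lemma 7 give, almost everywhere,
$$\|c_k\|\le CQ^{-(k-1)/2},\qquad\|E(fu_j)\|^2\le CQ^{-j}E|f|^2.\tag{10}$$
By (1),
$$e_x=e^{c_1}e^{u_1},\qquad e^{u_1}=\exp\Big(\sum_{k\ge2}c_k\Big)\sum_{j\ge0}u_j,\tag{11}$$
where the second identity is understood degree by degree.

Call $\tau=e^{c_1}c_{k_1}\cdots c_{k_r}u_j$, with $r\ge0$ and all $k_i\ge2$, a *term of weight* $j+\sum_i(k_i-1)$.

**Lemma 9.** *(i) If $\tau$ has weight $p$, then $\|\int f\tau\,d\mu\|\le CQ^{-p/2}\|f\|$. The integral vanishes when $f\perp H_p$.*

*(ii) Let $N=2m+1$ and $r_x=e^{c_1(x)}\sum_{i>N}u_1(x)^i/i!$. Then*
$$\Big\|\int f(x)\,r_x\,d\mu(x)\Big\|\le CQ^{-(m+1)/2}\|f\|.$$

*(iii) If $f\perp H_{m-1}$, then $\|\Phi_Qf\|\le CQ^{-m/2}\|f\|$.*

*Proof.* (i) The coefficients of the $c_k$ are measurable with respect to the Kronecker factor, so
$$\int f\tau\,d\mu=\int e^{c_1}c_{k_1}\cdots c_{k_r}E(fu_j)\,d\mu.\tag{12}$$
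The bound follows from (6), (7) and (10). By Lemma 6, every coefficient of $\tau$ is a real function in $H_p$. This proves the vanishing statement.

(ii) For real $\alpha,\alpha'$,
$$\big\langle e^{c_1(x)+\alpha u_1(x)},e^{c_1(y)+\alpha'u_1(y)}\big\rangle=\exp(A_0+\alpha A_1+\alpha'A_2+\alpha\alpha'A_3),$$
where
$$A_0=\langle c_1(x),c_1(y)\rangle,\quad A_1=\langle u_1(x),c_1(y)\rangle,\quad A_2=\langle c_1(x),u_1(y)\rangle,\quad A_3=\langle u_1(x),u_1(y)\rangle.$$
All four functions are bounded uniformly in $Q$. The kernel $\langle r_x,r_y\rangle$ is the part of this exponential of degree greater than $N$ in both $\alpha$ and $\alpha'$, evaluated at $\alpha=\alpha'=1$. Hence
$$|\langle r_x,r_y\rangle|\le C(|A_1|+|A_2|+|A_3|)^{N+1}.$$
With one variable fixed, each of $A_1,A_2,A_3$ has the form $\sum_av_a\,{:}F_a{:}$ with $\|v\|_{\ell^2}\le CQ^{-1/2}$. By Lemma 7, the kernel $\langle r_x,r_y\rangle$ thus has $L^2(\mu\times\mu)$ norm $O(Q^{-(N+1)/2})=O(Q^{-m-1})$. That norm bounds the squared norm of $f\mapsto\int fr_x\,d\mu$.

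(iii) By (11), $e_x-r_x$ is a finite linear combination of terms, with coefficients independent of $Q$. Those of weight less than $m$ contribute nothing. Apply (i) and (ii) to the rest. ∎

### 4.3 An asymptotically orthonormal family

We now attach a vector of $\mathcal F_Q$ to each word. For a local letter put $\psi_a=\xi_a$, which is defined for all large $Q$. For a spectral letter $\omega$, let $k=\ell(\omega)+1$ and
$$\beta_\omega(\mathbf a)=\int z_\omega F_{\mathbf a}\,d\mu=\int z_\omega\kappa(\mathbf a)\,d\mu,\qquad\mathbf a\in\mathbb I^k.$$
The two integrals agree by Lemma 6(i). The array $\beta_\omega$ is symmetric, and
$$\beta_\omega(\mathbf a+q)=e^{-iq\omega}\beta_\omega(\mathbf a),\qquad\sum_{\mathbb A_k}|\beta_\omega|<\infty,\qquad\sum_{\mathbb A_k}|\beta_\omega|^2=s(\omega).$$
Define
$$\psi_\omega=\frac1{\sqrt{Q\,k!\,s(\omega)}}\sum_{\mathbf a\in\mathbb I_Q^k}\beta_\omega(\mathbf a)\xi_{\mathbf a},\qquad\psi_n=\prod_\chi\frac{\psi_\chi^{\,n_\chi}}{\sqrt{n_\chi!}}.$$
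The dependence on $Q$ is suppressed in the notation.

**Lemma 10.** *For fixed words $n,n'$, as $Q\to\infty$:*

*(i) $Q^{|n|/2}\Phi_Q^*\psi_n\to g_n$ in $L^2$.*

*(ii) $\langle\psi_n,\psi_{n'}\rangle\to\delta_{nn'}$.*

*Proof.* (i) For a local letter, $Q^{1/2}\Phi_Q^*\psi_a=g_a$. For a spectral letter, (8) gives
$$Q^{(k-1)/2}\Phi_Q^*\psi_\omega=\frac{t^{k/2}}{\sqrt{k!\,s(\omega)}}\sum_{\mathbf b\in\mathbb A_k}\beta_\omega(\mathbf b)\,\frac1Q\sum_{q:\,\mathbf b+q\in\mathbb I_Q^k}e^{-iq\omega}U^qF_{\mathbf b}.$$
The inner averages are uniformly bounded. By the mean ergodic theorem, each converges in $L^2$ to $\overline{\beta_\omega(\mathbf b)}\,z_\omega$. Since $\beta_\omega$ is summable, the whole expression is uniformly bounded and converges to $\sqrt{b(\omega)}\,z_\omega$. By (8), $\Phi_Q^*$ is multiplicative on polynomials, so the claim follows for all words.

(ii) First consider single letters. Vectors of different degrees are orthogonal, and the $\xi_a$ are orthonormal. A local letter and a spectral letter of degree one have inner product $O(Q^{-1/2})$. For two spectral letters of the same degree $k$,
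$$\langle\psi_\omega,\psi_\nu\rangle=\frac1{\sqrt{s(\omega)s(\nu)}}\sum_{\mathbf b\in\mathbb A_k}\overline{\beta_\omega(\mathbf b)}\,\beta_\nu(\mathbf b)\,\frac1Q\sum_{q:\,\mathbf b+q\in\mathbb I_Q^k}e^{iq(\omega-\nu)}\longrightarrow\delta_{\omega\nu}.$$

For products, recall that $\langle\xi_{\mathbf a},\xi_{\mathbf a'}\rangle$ counts the bijections of positions that carry $\mathbf a$ to $\mathbf a'$. Expand $\langle\psi_n,\psi_{n'}\rangle$ as a sum over such bijections. Each one defines a bipartite multigraph whose vertices are the letters of $n$ and $n'$, repeated according to multiplicity. Its contribution factors over the connected components.

Take a component with $v\ge1$ spectral vertices. At each of them, write the tuple as $\mathbf b+q$ with $\mathbf b\in\mathbb A_k$. Once all the $\mathbf b$ are fixed, connectedness shows that one shift $q$ determines the others. There are at most $Q$ choices for that shift, and at most one if the component contains a local letter. Summing over the $\mathbf b$, the component contributes $O(Q^{1-v/2})$ in general, and $O(Q^{-v/2})$ if it contains a local letter.

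Thus every component contributes $O(1)$, and every component with more than two vertices contributes $O(Q^{-1/2})$. The graphs with only two-vertex components add up to
$$\Big(\prod_\chi n_\chi!\,n'_\chi!\Big)^{-1/2}\sum\prod\langle\psi_\chi,\psi_{\chi'}\rangle,$$
where the sum is over all pairings of the letters of $n$ with those of $n'$. This tends to $\delta_{nn'}$. ∎

The following proposition shows that these vectors capture all of $\Phi_Qf$ at leading order.

**Proposition 11.** *Let $f\perp H_{m-1}$. Then*
$$\sum_{|n|=m}|\langle g_n,f\rangle|^2\le C\|f\|^2.\tag{13}$$
*For every $\delta>0$, every sufficiently large finite set $\mathcal N$ of words of weight $m$ satisfies*
$$\limsup_{Q\to\infty}\Big\|Q^{m/2}\Phi_Qf-\sum_{n\in\mathcal N}\langle g_n,f\rangle\psi_n\Big\|\le\delta.\tag{14}$$

*Proof.* For $|n|=m$, Lemma 10(i) gives $\langle\psi_n,Q^{m/2}\Phi_Qf\rangle\to\langle g_n,f\rangle$. Together with Lemmas 9(iii) and 10(ii), this proves (13). It also reduces (14) to the following assertion: for large $Q$, the vector $Q^{m/2}\Phi_Qf$ lies within $\delta$ of the span of a fixed finite family of $\psi_n$ with $|n|=m$.

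By Lemma 9, it suffices to prove this assertion for $Q^{m/2}\int f\tau\,d\mu$, where $\tau$ is a single term of weight $m$. We make three approximations in (12), each with an arbitrarily small error that is uniform in $Q$.

First, replace $e^{c_1}$ by a Taylor polynomial, using (7). This leaves finitely many products $c_{k_1}\cdots c_{k_r}E(fu_j)$, now with $k_i\ge1$, and still with $j+\sum(k_i-1)=m$.

Second, retain only finitely many tuples $\mathbf a$ in $Q^{j/2}E(fu_j)$. This is possible because $\sum_{\mathbf a}\|E(f\,{:}F_{\mathbf a}{:})\|^2<\infty$ by (5).

Third, expand in $L^2(\mu;\mathcal F_Q)$
$$Q^{(k-1)/2}c_k=\sum_{\ell(\omega)\le k-1}\bar z_\omega\,\eta_{k,\omega},\qquad\eta_{k,\omega}=Q^{(k-1)/2}\int z_\omega c_k\,d\mu.$$
We have
$$\|\eta_{k,\omega}\|^2\le\frac{t^k}{k!}\sum_{\mathbf b\in\mathbb A_k}\Big|\int z_\omega\kappa(\mathbf b)\,d\mu\Big|^2.$$
The right-hand side is independent of $Q$ and summable in $\omega$. Replace the factors $Q^{(k_i-1)/2}c_{k_i}$, one at a time, by finite partial sums. At each step the other such factors are bounded in supremum norm, and the truncated $Q^{j/2}E(fu_j)$ is bounded in $L^2$, uniformly in $Q$. By (6) and Cauchy–Schwarz, each successive error can be made arbitrarily small.

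What remains is a fixed finite linear combination of vectors
$$\Big(\int f\,\bar z_{\omega_1}\cdots\bar z_{\omega_r}\,{:}F_{\mathbf a}{:}\,d\mu\Big)\,\eta_{k_1,\omega_1}\cdots\eta_{k_r,\omega_r}\,\xi_{\mathbf a},\qquad\ell(\omega_i)\le k_i-1.$$
If one of these inequalities is strict, the function multiplying $f$ lies in $H_{m-1}$, and the integral vanishes. Otherwise each $\eta_{k_i,\omega_i}$ equals $\sqrt{b(\omega_i)}\,\psi_{\omega_i}$, or is zero if $b(\omega_i)=0$. The vector is then a multiple of some $\psi_n$ with $|n|=m$. ∎

## 5. Proof of Theorems 1 and 3 and Corollaries 2 and 4

Throughout this section, put
$$J_Q=Q^{m/2}\Phi_Qw_Q,\qquad R_Q=(I+J_Q^*J_Q)^{-1}=(I+Q^m\hat P_Q)^{-1}.$$

**Proof of Theorem 1.** By (13), the positive series defining $B_m$ has bounded partial sums, so it converges strongly. The operator vanishes on $H_{m-1}$ and on $H_m^\perp$. If $f\in H_m\ominus H_{m-1}$ and $B_mf=0$, then $f$ is orthogonal to every $g_n$ with $|n|\le m$. Hence $f=0$.

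To prove (i), observe that for any $h'\in L^2$ and $p\in\mathcal F_Q$,
$$R_Q(h'+J_Q^*p)-h'=R_QJ_Q^*(p-J_Qh').$$
Since $\|R_Q\|\le1$ and $\|R_QJ_Q^*\|\le1/2$, every $f\in L^2$ satisfies
$$\|R_Qf-h'\|\le\|f-h'-J_Q^*p\|+\|p-J_Qh'\|.\tag{15}$$

Fix $f$, and let $h=(I+B_m)^{-1}f-\Pi_{m-1}f$. Then $h\perp H_{m-1}$ and $f-h=B_mh+\Pi_{m-1}f$. Set $h_Q=\gamma_0^{-1/2}h/w_Q$. Lemma 8 gives $h_Q\to h$, while
$$J_Qh_Q=\gamma_0^{-1/2}Q^{m/2}\Phi_Qh.$$

Given $\delta>0$, choose $\mathcal N$ so large that (14) holds for $h$ and that
$$g=\gamma_0^{-1}\sum_{n\in\mathcal N}\langle g_n,h\rangle g_n\qquad\text{satisfies}\qquad\|\Pi_{m-1}^\perp g-B_mh\|\le\delta.$$
Next choose a finite sum $g'=\sum_{|n|<m}v_ng_n$ within $\delta$ of $\Pi_{m-1}(f-g)$. Define
$$p_Q=\gamma_0^{-1/2}\sum_{n\in\mathcal N}\langle g_n,h\rangle\psi_n+\gamma_0^{1/2}\sum_{|n|<m}v_nQ^{(|n|-m)/2}\psi_n.$$
The second sum tends to zero in $\mathcal F_Q$. Hence $\limsup\|p_Q-J_Qh_Q\|\le\delta$. On the other hand, Lemmas 8 and 10(i) give $J_Q^*p_Q\to g+g'$, and $\|f-h-g-g'\|\le2\delta$. Applying (15) with $h'=h_Q$ and $p=p_Q$ yields $\limsup\|R_Qf-h\|\le3\delta$. This proves (i).

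For (ii), let $\ell(\omega)=m$. Suppose that $\langle z_\nu F_{\mathbf a},z_\omega\rangle\ne0$, where $\mathbf a$ has degree $j\ge1$. Then $\operatorname{ord}(\omega-\nu)\le j$, and so $m\le\ell(\nu)+j-1$. Consequently $z_\omega$ is orthogonal to every $g_n$ with $|n|\le m$ that contains a local letter.

If $n$ contains only spectral letters, $g_n$ is a multiple of some $z_\nu$ with $\ell(\nu)\le|n|$. Therefore $z_\omega\perp H_{m-1}$, and $z_\omega\in H_m$ by Lemma 6(iii). The words contributing to $B_mz_\omega$ are exactly those in (3), which gives $B_mz_\omega=(\gamma_\omega/\gamma_0)z_\omega$. ∎

**Proof of Corollary 2.** Every $\varphi\in C([0,\infty])$ is a continuous function of $1/(1+x)\in[0,1]$. Theorem 1(i) and polynomial approximation therefore give
$$\varphi(Q^m\hat P_Q)\longrightarrow\varphi(\infty)\Pi_{m-1}+\varphi(B_m)\Pi_{m-1}^\perp\qquad\text{strongly}.$$
Thus the spectral measure of $Q^m\hat P_Q$ at any vector converges weakly on $[0,\infty]$. At $z_\omega$, with $m=\ell(\omega)$, the limit is the point mass at $\gamma_\omega/\gamma_0$. This proves (i).

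If $f\in H_m$, the limiting measure at scale $m$ has no atom at $0$. The spectral mass of $f$ below $\tau_Q$ therefore tends to zero. If $f\perp H_m$, the limiting measure at scale $m+1$ has no atom at $\infty$, so the mass above $\tau_Q$ tends to zero. This proves (ii).

For (iii), $H_\infty$ contains all polynomials in the bounded functions $F_a$, $a\in\mathbb I_+$. These are dense in the stated $L^2$ space. Conversely, Lemma 10(i) shows that each $g_n$ is a limit of such polynomials. The kernel $\hat p_Q$ is a function of $Y_Q(x)$ and $Y_Q(y)$, so $\hat P_Q$ vanishes on $H_\infty^\perp$. Finally, $\ell(\omega)=\infty$ implies that $z_\omega$ is orthogonal to every monomial. ∎

**Proof of Theorem 3.** By Assumption 3(i) and Lemma 6, all conditional moments and cumulants of order at most $m$ are constant. In particular, $c_1=0$, $\gamma_0=1$, and $w_Q\to1$ in every $L^p$ with $p<\infty$.

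For degrees $j\le m$, the Wick product ${:}F_{\mathbf a}{:}$ is therefore $F_{\mathbf a}$ plus a polynomial of lower degree with constant coefficients. Define
$$C_Q^{(j)}=\frac1{j!}\sum_{\mathbf a\in\mathbb I_Q^j}{:}F_{\mathbf a}{:}\otimes{:}F_{\mathbf a}{:}.$$
These operators are uniformly bounded by Lemma 7, and $C_Q=\Gamma_Q^\perp C_Q^{(m)}\Gamma_Q^\perp$. Hence $\vartheta<\infty$. Every polynomial of degree at most $m$ is orthogonal to all $z_\omega$ with $\omega\ne0$. Thus $V_Q$ and the ranges of $C_Q$ and $G$ are mutually orthogonal.

*Step 1. Removal of the constant cumulants.* Let $N=2m+1$ and $\bar c_k=\int c_k\,d\mu$. Define an operator $M_Q$ on $\mathcal F_Q$ as follows. On polynomials of degree at most $N$, it multiplies by $\exp(-\sum_{k=2}^{m+1}\bar c_k)$ and discards all terms of degree greater than $N$. On the orthogonal complement of these polynomials it is the identity. By (6) and (10), $\|M_Q-I\|=O(Q^{-1/2})$.

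Put $\tilde c=c_{m+1}-\bar c_{m+1}$. By (11), in degrees at most $N$ the vector $M_Qe_x$ agrees with
$$\exp\Big(\tilde c+\sum_{k\ge m+2}c_k\Big)\sum_{j\ge0}u_j.$$
The only terms here of weight at most $m$ are $u_0,\ldots,u_m$ and $\tilde c$. The norm estimate in Lemma 9(i) also holds with $\tilde c$ in place of $c_{m+1}$. Using Lemma 9(ii) for degrees above $N$, we obtain
$$\|M_QJ_Q-J_Q'\|=O(Q^{-1/2}),\qquad J_Q'f=Q^{m/2}\int w_Qf\Big(\sum_{j\le m}u_j+\tilde c\Big)d\mu.$$
The quadratic forms $\|f\|^2+\|J_Qf\|^2$ and $\|f\|^2+\|J_Q'f\|^2$ consequently agree up to a factor $1+O(Q^{-1/2})$, uniformly in $f$. Inversion reverses operator inequalities, and both inverses have norm at most one. Therefore
$$\|R_Q-(I+J_Q'^*J_Q')^{-1}\|\to0.\tag{16}$$

*Step 2. The bounded part.* Different degrees in $\mathcal F_Q$ are orthogonal, so
$$J_Q'^*J_Q'=w_Q\big(L_Q+t^mC_Q^{(m)}+G_Q\big)w_Q,$$
where
$$L_Q=\sum_{j<m}t^jQ^{m-j}C_Q^{(j)},\qquad G_Q=\frac{t^{m+1}}{(m+1)!\,Q}\sum_{\mathbf a\in\mathbb I_Q^{m+1}}\tilde\kappa(\mathbf a)\otimes\tilde\kappa(\mathbf a),\qquad\tilde\kappa=\kappa-\int\kappa\,d\mu.$$
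Write $\mathbf a=\mathbf b+q$ and apply the mean ergodic theorem for $T\times T$ to each $\mathbf b$. Assumption 2 allows us to sum the limits, and Lemma 6(i) identifies the sum. This gives $G_Q\to G$ in Hilbert–Schmidt norm. Since $w_Q\to I$ strongly, also $\|w_QG_Qw_Q-G\|\to0$.

By Hölder's inequality and Lemma 7, for each fixed degree,
$$\Big\|(w_Q-1)\sum v_{\mathbf a}\,{:}F_{\mathbf a}{:}\Big\|\le C\|w_Q-1\|_{L^4}\|v\|_{\ell^2}.\tag{17}$$
Hence $\|w_QC_Q^{(m)}w_Q-C_Q^{(m)}\|\to0$. Set $L_Q'=w_QL_Qw_Q$ and $Z_Q=t^mC_Q^{(m)}+G$. The resolvent identity and (16) now give
$$\|R_Q-(I+L_Q'+Z_Q)^{-1}\|\to0.\tag{18}$$

*Step 3. The divergent part.* The range of $L_Q$ is $V_Q$. Applying Assumption 3(ii) to $g=\Gamma_Qf$ and using Cauchy–Schwarz, we find
$$\|\Gamma_Qf\|^2\le C\sum_{j<m}\sum_{\mathbf a\in\mathbb I_Q^j}|\langle{:}F_{\mathbf a}{:},f\rangle|^2.$$
Thus $L_Q\ge cQ\,\Gamma_Q$.

Let $\Gamma_Q'$ be the projection onto $w_QV_Q$, the range of $L_Q'$. For $f=w_Qg$ with $0\ne g\in V_Q$,
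$$\langle f,L_Q'f\rangle\ge cQ\,\|\Gamma_Qw_Q^2g\|^2\ge cQ\,\frac{\langle g,w_Q^2g\rangle^2}{\|g\|^2}\ge c'Q\,\|f\|^2.$$
So $L_Q'\ge c'Q\,\Gamma_Q'$. Assumption 3(ii) and (17) also give $\|(w_Q-1)\Gamma_Q\|\to0$, and hence $\|\Gamma_Q'-\Gamma_Q\|\to0$.

Write $I+L_Q'+Z_Q$ in block form with respect to $\Gamma_Q'$. Its first diagonal block has an inverse of norm $O(Q^{-1})$. The other blocks are uniformly bounded, and the second diagonal block is at least the identity. Block inversion yields
$$(I+L_Q'+Z_Q)^{-1}=(I+\Gamma_Q'^\perp Z_Q\Gamma_Q'^\perp)^{-1}-\Gamma_Q'+O(Q^{-1}).$$
We may replace $\Gamma_Q'$ by $\Gamma_Q$ at a cost of $o(1)$. Since $\Gamma_Q^\perp Z_Q\Gamma_Q^\perp=t^mC_Q+G$, equation (18) proves (4).

*Step 4. Eigenvalues and eigenfunctions.* The operator in square brackets in (4) has the eigenvalue $0$ with multiplicity $D_Q$. The rest of its spectrum consists of the numbers $(1+\nu)^{-1}$, with $\nu$ in the uniformly bounded spectrum of $t^mC_Q+G$. The min–max principle gives (i).

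The hypotheses of (ii) say that $b(\omega_r)>\max\{t^m\vartheta,b(\omega_{r+1})\}$. For large $Q$, the $r$ largest eigenvalues of $t^mC_Q+G$ are therefore $b(\omega_1),\ldots,b(\omega_r)$, with eigenfunctions $z_{\omega_1},\ldots,z_{\omega_r}$. The corresponding eigenvalues of the bracketed operator are separated from the rest of its spectrum by a gap independent of $Q$. Integrating the resolvents of the two operators in (4) around these eigenvalues gives norm convergence of the spectral projections. ∎

**Proof of Corollary 4.** Here $D_Q=1$ and $C_Q=\sum_{a\in\mathbb I_Q}F_a\otimes F_a$. Its nonzero eigenvalues are those of the block Toeplitz covariance matrix of $Y_Q$. The symbol $S$ is continuous by Assumption 2, and nonzero because $F$ is nonconstant.

These eigenvalues are at most $\max\|S\|$ by Parseval's identity. Each eigenvalue of fixed index converges to $\max\|S\|$. Indeed, take a finitely supported vector whose Rayleigh quotient is nearly maximal, and apply min–max to the span of several widely separated translates of it. Theorem 3(i) now gives the limit of $Q\lambda_{j,Q}$, because $t\vartheta=2\vartheta/\epsilon$ and $b(\omega_j)=2s(\omega_j)/\epsilon^2$.

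Part (i) is Theorem 3(ii). For part (ii), equation (4) gives $R_Qz_{\omega_i}-(1+b(\omega_i))^{-1}z_{\omega_i}\to0$. Pair this with $\phi_{j,Q}$, and use $\lim Q\lambda_{j,Q}\ge t\vartheta>b(\omega_i)$. ∎

## 6. Examples and discussion

### 6.1 Two observables without spectral lines

On $(\mathbb R/2\pi\mathbb Z)^3$ with normalized Lebesgue measure, consider
$$T(\alpha,y)=(\alpha+\omega_0,Ay),\qquad A=\begin{pmatrix}2&1\\1&1\end{pmatrix},$$
with $\omega_0/2\pi$ irrational. The Koopman eigenfunctions are $e^{in\alpha}$, and Assumption 2 holds for smooth observables.

Correlations are computed using the $A$-invariant quadratic form $\mathfrak q(v)=v_1^2-v_1v_2-v_2^2$. It takes the values $1$ and $-1$ on the standard basis vectors $\mathbf e_1$ and $\mathbf e_2$. Its polarization satisfies
$$\mathfrak q(A^p\mathbf e_1,A^q\mathbf e_1)=\tfrac12\operatorname{tr}A^{p-q}\in\{1,\tfrac32,\tfrac72,\ldots\}.\tag{19}$$

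**An embedding whose limit operator is trivial.** Let
$$F=(e^{iy_1},\,e^{iy_2},\,e^{i(\alpha+y_1)})\in\mathbb C^3\cong\mathbb R^6.$$
This map is an embedding. Nevertheless $EF=0$, so $P$ has rank one.

The vectors $\pm A^q\mathbf e_1$ and $\pm A^q\mathbf e_2$ are pairwise distinct, so conditional covariances vanish at nonzero lags. At lag zero, the diagonal $2\times2$ blocks equal $I/2$. The first and third components have cross-covariance equal to half a rotation matrix of angle $\pm\alpha$. Hence $\vartheta=1/2$ and $s(\pm\omega_0)=1/2$.

A monomial with frequency $n\ge1$ in $\alpha$ contains at least $n$ delayed copies of the third component. By (19), the sum of their $y$-frequencies has $\mathfrak q\ge n^2$. This sum is nonzero, and for $n\ge2$ no single further factor can cancel it. It follows that $\ell(n\omega_0)=|n|$, and that $\pm\omega_0$ are the only spectral letters. By Corollary 2, $e^{in\alpha}$ concentrates at
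$$\lambda_Q(n\omega_0)=\frac1{|n|!}\,(\epsilon^2Q)^{-|n|}.$$
By Corollary 4, both $Q\lambda_{1,Q}$ and $Q\lambda_{2,Q}$ tend to $\max\{\epsilon^{-1},\epsilon^{-2}\}$. For $\epsilon<1$, the span of $\phi_{1,Q},\phi_{2,Q}$ converges to that of $\cos\alpha,\sin\alpha$. For $\epsilon>1$, the two spans are asymptotically orthogonal.

**A frequency invisible to all quadratic statistics.** Let
$$F=\cos y_1+\cos(2y_1+\alpha).$$
Conditionally on $\alpha$, this time series has mean zero and identity covariance.

Let $u,u'$ lie in the orbit of $\mathbf e_1$. By (19), $\mathfrak q(u\pm u')$ never equals $1$, and it equals $4$ only for $u+u$. These vectors are also primitive. Therefore the only nonzero conditional third moments are the shifts of $EF^3=\frac34\cos\alpha$. Thus $\ell(\pm\omega_0)=2$ and $s(\pm\omega_0)=9/64$, and every other nonzero frequency has greater length.

Assumption 3 holds with $m=2$ and $D_Q=Q+1$. For all sufficiently small $\epsilon$, Theorem 3 shows that the span of $\phi_{Q+1,Q},\phi_{Q+2,Q}$ converges to that of $\cos\alpha,\sin\alpha$. Both eigenvalues are asymptotic to $\frac3{16}\epsilon^{-3}Q^{-2}$.

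### 6.2 Discussion

**Observability.** The observability condition of [7] governs the eigenvalues of order one. It is not necessary for the eigenfunctions of $\hat P_Q$ to recover Koopman eigenfunctions. Under Assumption 2, Corollary 2 also identifies the spectral cutoff that a Galerkin space must reach. The span of the eigenfunctions with eigenvalue at least $\tau_Q$ asymptotically contains $z_\omega$ if $\limsup\tau_Q/\lambda_Q(\omega)<1$. It is asymptotically orthogonal to $z_\omega$ if $\liminf\tau_Q/\lambda_Q(\omega)>1$.

**Scope of the results.** We have treated the operators associated with the invariant measure, at fixed bandwidth. Under the sampling hypotheses of [7], their nonzero eigenvalues and the corresponding eigenspaces are limits of data-driven ones as the sample size grows at fixed $Q$. We do not estimate the sample size needed as a function of $Q$.

Assumption 2 excludes observables with a singular continuous spectral component or nonsummable conditional correlations, and we have not verified it for the Lorenz 63 examples of [7]. Finally, for hidden frequencies outside the scope of Theorem 3(ii), we prove spectral localization only. Their eigenvalues may lie among many others of the same order, and we make no claim that individual eigenfunctions converge.
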